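# Dimension-Free Spectral Attention Coresets via Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention coreset is a subset of a key–value cache whose output is within $\varepsilon$ of the full output for every query of norm at most $\rho$. For values in a subspace $W$ of symmetric $m\times m$ matrices and operator-norm error, Anonymous (2026) obtained size $O\big(e^\rho(\omega(W)+1+\sqrt{d_k\log(1+\rho)})/\varepsilon\big)$, where $\omega(W)$ is the spectral Gaussian width and $d_k$ the key dimension. We replace $\omega(W)$ by $\sigma(W)=\|\sum_bB_b^2\|_{\rm op}^{1/2}$, where $(B_b)$ is an orthonormal basis of $W$, with no loss in the other terms. This parameter is optimal: for every $W$, $d_k$ and $\rho$, and all small $\varepsilon$, some cache needs $\Omega(e^\rho\sigma(W)/\varepsilon)$ pairs. For commuting, banded and block-diagonal values the size no longer depends on $m$. The proof constructs a density of bounded Fisher information on an intersection of exponentially many operator-norm balls.

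## 1 Introduction

A transformer answers each new query from a cache of all earlier keys and values. To shrink the cache safely, one needs a subset that works for queries not yet seen. We ask which property of the values determines how small that subset can be.

**Problem definition.** The keys $k_1,\dots,k_n\in\mathbb R^{d_k}$ have norm at most one and sum to zero. The values $M_i$ lie in the space $\mathrm{Sym}(m)$ of symmetric matrices and satisfy $\|M_i\|_F\le1$. For nonempty $S\subseteq[n]$ put
$$A_S(q)=\sum_{i\in S}e^{q^\top k_i}M_i,\qquad B_S(q)=\sum_{i\in S}e^{q^\top k_i},\qquad \mathrm{Attn}_S=A_S/B_S,$$
omitting the subscript when $S=[n]$. Given $\rho>0$, the set $S$ is an *$\varepsilon$-coreset* if
$$\|\mathrm{Attn}_S(q)-\mathrm{Attn}(q)\|_{\rm op}\le\varepsilon\qquad\text{for all }\|q\|\le\rho .$$
The retained pairs are not reweighted.

**Vector balancing.** Building on Liberty et al. (2026) and Cohen (2026), Anonymous (2026, Theorem 1) proved the size bound
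$$O\Big(e^\rho\big(\omega_\eta(W_0)+1+\sqrt{d_k\log(1+\rho)}\big)/\varepsilon\Big)\tag{1}$$
for values within Frobenius distance $\eta\le 1$ of a subspace $W_0$. Here $\omega_\eta(W_0)=\mathbb E\|G_{W_0}+\eta G_{W_0^\perp}\|_{\rm op}$, for independent standard Gaussian elements of $W_0$ and $W_0^\perp$. The width enters through the theorem of Banaszczyk (1998), and it counts the largest fluctuation anywhere in the matrix. For diagonal values it is of order $\sqrt{\log m}$. We show that a coreset need not pay for such fluctuations.

**Main results.** A *pencil* is a linear map $X:\mathbb R^N\to\mathrm{Sym}(m)$, written $X(x)=\sum_jx_jX_j$. With the notation of Bandeira et al. (2023), put
$$\sigma(X)=\Big\|\sum_jX_j^2\Big\|_{\rm op}^{1/2},\qquad v(X)=\max_{\|x\|\le1}\|X(x)\|_F,\qquad \sigma_*(X)=\max_{\|x\|\le1}\|X(x)\|_{\rm op}.$$
The values will lie in the ellipsoid $\mathcal E(X)=\{X(z):\|z\|\le1\}$. If $(X_j)$ is an orthonormal basis of a subspace $W$, then $\mathcal E(X)$ is the unit ball of $W$, $v(X)=1$, and we write $\sigma(W)$ for $\sigma(X)$. The keys enter through
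$$t=\min\{1,\rho\},\qquad \kappa=t\sqrt{d_k\log(2+\min\{\rho,d_k\})}=O\big(\sqrt{d_k\log(1+\rho)}\big).$$

**Theorem 1 (Dimension-free spectral coreset).** *There is an absolute constant $C$ such that, for every pencil $X$ with $v(X)\le1$ and every $\varepsilon\in(0,1]$, every cache with values in $\mathcal E(X)$ has an $\varepsilon$-coreset of size at most*
$$C\,e^\rho\,\big(\sigma(X)+1+\kappa\big)/\varepsilon .$$

**Corollary 1 (Subspaces with leakage).** *In the setting of (1) there is an $\varepsilon$-coreset of size $O(e^\rho(\sigma_\eta+1+\kappa)/\varepsilon)$, where*
$$\sigma_\eta^2:=\big\|\mathbb E(G_{W_0}+\eta G_{W_0^\perp})^2\big\|_{\rm op}\le\min\Big\{\sigma(W_0)^2+\eta^2\,\frac{m+1}2,\ \ \omega_\eta(W_0)^2+1\Big\}.$$

So Theorem 1 implies (1). Table 1 shows where it is stronger. In particular, taking $M_i=\mathrm{diag}(v_i)$, ordinary attention with $\|v_i\|_2\le1$ has coresets of size $O(e^\rho(1+\kappa)/\varepsilon)$ for coordinatewise error, in any value dimension.

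*Table 1: Value factor, up to absolute constants ($m\ge2$). Every entry in the last column is optimal by Theorem 2(a).*

| Values | Anonymous (2026) | This paper |
|---|---|---|
| Commuting | $\sqrt{\log m}$ | $1$ |
| Fixed sparsity pattern containing the diagonal, $b$ entries in the fullest row | $\sqrt b+\sqrt{\log m}$ | $\sqrt b$ |
| Commuting up to leakage $\eta$ | $\sqrt{\log m}+\eta\sqrt m$ | $1+\eta\sqrt m$ |
| Common range of dimension $r$ | $\sqrt r$ | $\sqrt r$ |

The lower bound of Anonymous (2026) treats the last row, and reaches $e^\rho\sqrt r/\varepsilon$ only when $d_k\gtrsim\rho^3$ and $\varepsilon\sqrt r\gtrsim e^{-\rho}$. The next theorem covers every ellipsoid.

**Theorem 2 (Lower bound).** *Let $X\neq0$ be a pencil with $v(X)\le1$, and let $\rho>0$.*

*(a) If $d_k\ge1$ and $\varepsilon\le\sigma(X)/(40m)$, there is a cache with values in $\mathcal E(X)$ whose $\varepsilon$-coresets all have size at least $e^\rho\sigma(X)/(9\varepsilon)$.*

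*(b) If $d_k\ge3$ and $\varepsilon\le t\sigma_*(X)/(160\sqrt{d_k})$, there is such a cache whose $\varepsilon$-coresets all have size $\Omega(e^\rho\sigma_*(X)\,t\sqrt{d_k}/\varepsilon)$.*

Theorem 1 rests on the following balancing result, in which a constraint can be discounted exponentially for an additive price.

**Theorem 3 (Simultaneous spectral balancing).** *Let $(X_\alpha)$ be countably many pencils on $\mathbb R^N$, of arbitrary matrix sizes, with $v(X_\alpha)\le1$. Let $\ell_\alpha\ge0$, and let $h_1,\dots,h_n$ be vectors of norm at most one such that*
$$\sum_\alpha e^{-\ell_\alpha}\|X_\alpha(h_i)\|_F^2\le1\qquad\text{for every }i.$$
*Then there are signs $\xi_i\in\{\pm1\}$ such that, for an absolute constant $C$ and every $\alpha$,*
$$\Big\|\sum_i\xi_iX_\alpha(h_i)\Big\|_{\rm op}\le C\big(\sigma(X_\alpha)+1+\sqrt{\ell_\alpha}\big).$$

## 2 Theoretical analysis

This section gives the structure of the argument. Appendix A contains the remaining proofs.

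### 2.1 Preliminaries

The letter $C$ denotes absolute constants that may change between occurrences. Since the keys are centred, Jensen's inequality gives $B(q)\ge n$. Since $\mathrm{Attn}(q)$ is a convex combination of values, $\|\mathrm{Attn}(q)\|_{\rm op}\le1$.

We use the signing criterion with which Guo et al. (2026) proved the Komlós conjecture. It places a signed sum in a constant dilate of a symmetric convex body, provided the body supports a density with bounded variation along each input vector. For a log-concave density $e^{-V}$, the squared variation along $h$ is at most the Fisher information, which we bound by $\mathbb E\,\partial_h^2V$. Our potential $V$ is a Gaussian term plus one barrier per constraint. The expected second derivative of a barrier is its *cost*.

### 2.2 Main challenges

**1) There are exponentially many constraints.** A key interacts with $e^{\Omega(d_k)}$ points of a net of queries, and the costs add up. We therefore need to enforce $\|X(x)\|_{\rm op}\le R$ at cost $e^{-\Omega(R^2)}$ as soon as $R\ge C(\sigma(X)+1)$. A cost of $e^{-\Omega(R^2/\sigma(X)^2)}$ would multiply the key and value terms. Our barriers vanish on the bulk of the spectrum, so only outlying eigenvalues contribute, and their expected fraction is $e^{-\Omega(R^2)}$.

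**2) A rare outlier could still be expensive.** The Hessian of a barrier is unbounded near the boundary. A Poincaré inequality weighted by the tensor square of the resolvent shows that an outlier has bounded average cost, whatever other barriers are present (Lemmas 4 and 5).

**3) The input may concentrate on a few rows.** The fraction of outliers is an average over all $m$ rows, so using it directly brings back $m$. We split the rows into scales according to the load placed on them. Blocks joining adjacent scales are handled by counting outliers. The remaining triangular part has tiny column variance, which makes a single barrier for it cheap (Lemma 6).

### 2.3 From balancing to coresets

**Lemma 1 (One halving step).** *In the setting of Theorem 1, let $\Delta=Ce^\rho(\sigma(X)+1+\kappa)$. Every $P\subseteq[n]$ has signs $(\xi_i)_{i\in P}$ such that, for all $\|q\|\le\rho$,*
$$\Big\|\sum_{i\in P}\xi_ie^{q^\top k_i}M_i\Big\|_{\rm op}\le\Delta,\qquad \Big|\sum_{i\in P}\xi_ie^{q^\top k_i}\Big|\le\Delta .$$

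The proof applies Theorem 3 with one pencil for each link in a chaining decomposition of the query ball (Appendix A.7). Theorem 1 then follows by the usual halving recursion.

*Proof of Theorem 1.* If $n<4\Delta/\varepsilon$, keep every pair. Otherwise let $j\ge0$ be the largest integer with $2^j\Delta\le\varepsilon n/4$. Apply Lemma 1 $j$ times, each time keeping the smaller sign class, and call the result $S$. Then $|S|\le n2^{-j}<8\Delta/\varepsilon$.

A step from $P$ to $P'$ satisfies $\|2A_{P'}-A_P\|_{\rm op}\le\Delta$ and $|2B_{P'}-B_P|\le\Delta$. By telescoping, $A'=2^jA_S$ and $B'=2^jB_S$ are within $\varepsilon n/4$ of $A$ and $B$ on the query ball. Thus $B'\ge3n/4$, the set $S$ is nonempty, and
$$\|\mathrm{Attn}_S-\mathrm{Attn}\|_{\rm op}=\frac{\|(A'-A)-(B'-B)\mathrm{Attn}\|_{\rm op}}{B'}\le\frac{\varepsilon n/2}{3n/4}\le\varepsilon.\qquad\square$$

*Proof of Corollary 1.* Regard $\Gamma=\Pi_{W_0}+\eta\Pi_{W_0^\perp}$ as a pencil on the Euclidean space $\mathrm{Sym}(m)$, where $\Pi$ denotes orthogonal projection. Then $v(\Gamma)\le1$ and $\sigma(\Gamma)=\sigma_\eta$. As in Anonymous (2026), $M_i=\Gamma z_i$ for $z_i=\Pi_{W_0}M_i+\eta^{-1}\Pi_{W_0^\perp}M_i$, with the second term omitted if $\eta=0$. Since $\|z_i\|_F\le\sqrt2$, Theorem 1 applies to $M_i/\sqrt2$ with accuracy $\varepsilon/\sqrt2$.

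The first bound on $\sigma_\eta$ follows from $\mathbb EG_{W_0^\perp}^2\preceq\mathbb EG_{\mathrm{Sym}(m)}^2=\frac{m+1}2I$. For the second, let $G$ be standard Gaussian in $\mathrm{Sym}(m)$. Then $\sigma_\eta^2\le\mathbb E\|\Gamma G\|_{\rm op}^2$, and the 1-Lipschitz function $\|\Gamma G\|_{\rm op}$ has mean $\omega_\eta(W_0)$ and variance at most one. $\square$

### 2.4 When the bound is tight

Theorems 1 and 2(a) agree whenever $\sigma(X)\gtrsim1+\kappa$. Because $\sigma(X)\ge\sigma_*(X)$, using both parts of Theorem 2 also gives the following.

**Corollary 2.** *Suppose $\sigma_*(X)\gtrsim1$, as in every row of Table 1, and $\min\{\rho,d_k\}=O(1)$. For $\varepsilon\le 1$ below the thresholds of Theorem 2, the worst-case optimal coreset size for values in $\mathcal E(X)$ is*
$$\Theta\Big(e^\rho\big(\sigma(X)+\min\{1,\rho\}\sqrt{d_k}\big)/\varepsilon\Big).$$

## 3 Related work

**Attention coresets.** Liberty et al. (2026) proved nearly optimal bounds over a query ball for vector values. Cohen (2026) sharpened them using the chaining method of Bozzai & Rothvoss (2023). He also gave the sampling bound $O(e^{2\rho}/\varepsilon^2)$ and, through Tai (2022), a bound $F(d_k,d_v)e^\rho/\varepsilon$ with $F$ exponential in the value dimension $d_v$. The matrix-valued problem and the treatment of leakage are due to Anonymous (2026). We take the tensor lift, chaining and halving from this line of work.

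**Discrepancy.** Smirnov & Vershynin (2026) connected balancing with Fisher information, and Guo et al. (2026) obtained full signings from densities. We use their criterion and their separation argument for finding one density that serves all directions. The case of Theorem 3 with a single diagonal pencil is their Komlós theorem, up to the constant.

Akbas & Sra (2026a) proved the Matrix Spencer conjecture with log-determinant barriers and matrix-weighted Poincaré inequalities. Lemma 4 adapts their bound on the averaged resolvent to its tensor square. Weakening the barrier on the bulk is also their idea. Akbas & Sra (2026b) proved a matrix Komlós bound involving the off-diagonal variance of the inputs, and Ercan (2026) used the Akbas–Sra density for matrix rounding and volume estimates. The variances in those results are sums over the input matrices, whereas halving needs a bound independent of $n$. Our new ingredient is the exponentially small cost in Lemmas 5 and 6.

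**Random matrices.** Lemma 3 is a noncommutative Khintchine inequality of the strengthened form obtained on Fock space by Bandeira et al. (2026). We include a proof but claim no novelty for it. It gives $\omega(W)\lesssim\sigma(W)+\sqrt{\log m}$, so the additive gaps in Table 1 are the largest possible.

## 4 Discussion and conclusion

**Limitations.** The coresets are existential, and we prove no causal version. When $\rho$ and $d_k$ both grow, a factor $\sqrt{\log(2+\min\{\rho,d_k\})}$ remains between our upper and lower key terms. If $\sigma_*(X)\ll1$, the terms $1+\kappa$ may be loose by more than that.

**Conclusion.** Up to an additive constant, the value side of a spectral attention coreset is determined by the matrix variance of the value class. The extra logarithm in the Gaussian width can always be avoided.

## A Proofs

### A.1 Conventions and external facts

We write $\gamma$ for the standard Gaussian measure. The divided difference is $f[s,s']=(f(s)-f(s'))/(s-s')$, with $f[s,s]=f'(s)$. The *size* of a pencil is the order of its matrices.

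**Fact 1** (Guo et al., 2026, Corollary 2.3, after a linear change of variables). *Let $K\subset\mathbb R^N$ be nonempty, bounded, open, convex and symmetric, and let $J\succ0$. Suppose a probability density $f\in W^{1,1}(\mathbb R^N)$ vanishes outside $K$ and satisfies $\int|\partial_hf|\le(h^\top Jh)^{1/2}$ for all $h$. Then any vectors $h_1,\dots,h_n$ with $h_i^\top Jh_i\le1/9$ have a signed sum in $K$.*

**Fact 2** (Akbas & Sra, 2026a, Lemma 2.3; on $\mathbb R^N$, Cordero-Erausquin, 2019). *Let $\mathsf W$ be a smooth, integrable, positive definite matrix function on a nonempty open convex set $\Omega\subseteq\mathbb R^N$. Put $\Theta_{ij}=(\partial_i\mathsf W)\mathsf W^{-1}(\partial_j\mathsf W)-\partial_{ij}\mathsf W$. Suppose that for some $c>0$, at every point and for all vectors $u_1,\dots,u_N$, we have $\sum_{i,j}u_i^\top\Theta_{ij}u_j\ge c\sum_iu_i^\top\mathsf Wu_i$. Then every vector-valued $C^1$ function $F$ with $\int F^\top\mathsf WF<\infty$ satisfies*
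$$\min_{F_0\ \mathrm{constant}}\int_\Omega(F-F_0)^\top\mathsf W(F-F_0)\le\frac1c\sum_j\int_\Omega(\partial_jF)^\top\mathsf W\,\partial_jF .$$

**Fact 3** (Hargé, 2004). *If a probability measure $\mu$ has an even log-concave density with respect to $\gamma$, then $\mathbb E_\mu f\le\mathbb E_\gamma f$ for every convex $f:\mathbb R^N\to\mathbb R$.*

**Fact 4** (Daleckii–Krein; Bhatia, 1997, Theorem V.3.3). *Let $f$ be smooth on an open interval containing the eigenvalues $\lambda_a$ of a symmetric matrix $Z$. In an eigenbasis of $Z$, the derivative of $f(Z)$ in a symmetric direction $H$ has entries $f[\lambda_a,\lambda_b]H_{ab}$. Consequently the second derivative of $\mathrm{tr}f(Z)$ in that direction is $\sum_{a,b}f'[\lambda_a,\lambda_b]H_{ab}^2$.*

### A.2 Moments of a Gaussian pencil

**Lemma 2.** *For $E_j\in\mathrm{Sym}(r)$ and $u_j\in\mathbb R^r$,*
$$\sum_{i,j}\langle E_ju_i,E_iu_j\rangle\le\sum_{i,j}\mathrm{tr}(E_iE_j)\langle u_i,u_j\rangle .$$

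*Proof.* Put $T_{abc}=\sum_j(E_j)_{ab}(u_j)_c$. The left side is $\sum T_{abc}T_{acb}$ and the right side is $\sum T_{abc}^2$. Apply Cauchy–Schwarz. $\square$

**Lemma 3.** *For a pencil $Z$ of size $r$ and an integer $p\ge1$,*
$$\mathbb E_\gamma\mathrm{tr}Z(x)^{2p}\le r\,\big(4(\sigma(Z)^2+p\,v(Z)^2)\big)^p .$$

*Proof.* On polynomials in $L^2(\gamma;\mathbb R^r)$, multiplication by $Z(x)$ equals $\mathsf a+\mathsf a^*$, where $\mathsf a=\sum_jZ_j\partial_j$ has adjoint $\mathsf a^*=\sum_jZ_j(x_j-\partial_j)$. Let $f$ have degree at most $p$, so that $\|\nabla f\|^2\le p\|f\|^2$ by Hermite expansion. Put $b^2=\sigma(Z)^2+p\,v(Z)^2$. The relation $[\partial_i,x_j-\partial_j]=\delta_{ij}$, Lemma 2 and $[\mathrm{tr}(Z_iZ_j)]_{ij}\preceq v(Z)^2I$ give
$$\|\mathsf a^*f\|^2=\sum_j\|Z_jf\|^2+\sum_{i,j}\langle Z_j\partial_if,Z_i\partial_jf\rangle\le b^2\|f\|^2 .$$
Applying this to $\mathsf af$ gives $\|\mathsf af\|^2=\langle f,\mathsf a^*\mathsf af\rangle\le b\|f\|\|\mathsf af\|$. Hence $\|Zf\|\le2b\|f\|$, and $\|Z^pu\|\le(2b)^p$ for each constant unit vector $u$. Square and sum over an orthonormal basis. $\square$

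### A.3 The barrier and a weighted Poincaré inequality

Fix a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,2]$ and $\chi'=1$ on $[4,\infty)$. On $(-1,1)$ define $g$ and $\phi$ by
$$g(s)=\frac1{1-s},\qquad \phi(0)=0,\qquad \phi'(s)=4\chi(g(s)).$$
The function $\phi$ is smooth, convex and nonnegative. It vanishes for $s\le\frac12$ and tends to infinity as $s\uparrow1$.

Since $g[s,s']=g(s)g(s')$, we have $\phi'[s,s']=4\chi[g(s),g(s')]\,g(s)g(s')$. The divided difference of $\chi$ lies in $[0,1]$, and it is at least $\frac12$ if $\max\{g(s),g(s')\}\ge8$. Therefore
$$2g(s)g(s')-128\ \le\ \phi'[s,s']\ \le\ 4g(s)g(s')\,\mathbf 1\{\max(s,s')>\tfrac12\}.\tag{2}$$

Call a pencil $Z$ *small* if $\sigma(Z),v(Z)\le s_0:=1/100$. A finite list $\mathcal Z$ of small pencils on $\mathbb R^N$ is *admissible* if
$$\Omega=\{x:\|Z(x)\|_{\rm op}<1\text{ for all }Z\in\mathcal Z\}$$
is bounded. On $\Omega$ define
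$$U_Z(x)=\mathrm{tr}\,\phi(Z(x))+\mathrm{tr}\,\phi(-Z(x)),\qquad V(x)=\tfrac12\|x\|^2+\sum_{Z\in\mathcal Z}U_Z(x).$$
Each $U_Z$ is smooth, even and convex. Let $\mu$ be the probability measure on $\Omega$ with density proportional to $e^{-V}$. Unmarked expectations refer to $\mu$. The *cost* of $Z$ along $h$ is
$$\mathcal J_Z(h)=\mathbb E\,\partial_h^2U_Z .$$

Fix $Z\in\mathcal Z$ of size $r$, and abbreviate $Z(x)$ to $Z$. By evenness $\mathbb EZ=0$. Fact 3, applied to $\|Z(x)u\|^2$, gives $\mathbb EZ^2\preceq s_0^2I$.

Matrix entries below are taken in an eigenbasis of $Z(x)$, with eigenvalues $\lambda_a$. For $\theta\in[0,1]$ put $G=(I-\theta Z)^{-1}$, with eigenvalues $g_a=g(\theta\lambda_a)\ge\frac12$. For $F:\Omega\to\mathbb R^{r\times r}$ define
$$\|F\|_\theta^2=\mathbb E\,\mathrm{tr}(F^\top GFG)=\mathbb E\sum_{a,b}g_ag_bF_{ab}^2,\qquad \|\nabla F\|_\theta^2=\sum_j\|\partial_jF\|_\theta^2 .$$
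Multiplying $F$ on either side by $\psi(Z)$ increases this norm by a factor of at most $\sup_{(-1,1)}|\psi|$.

**Lemma 4.** *Let $0\le\theta<1$.*

*(i) Every constant matrix $H$ satisfies $\|H\|_\theta\le\sqrt2\,\|H\|_F$.*

*(ii) Every bounded $C^1$ function $F$ satisfies $\|F\|_\theta\le2\|\mathbb EF\|_F+6\|\nabla F\|_\theta$.*

*Proof. Step 1: curvature.* Take $\mathsf W=e^{-V}G\otimes G$ in Fact 2, where $G\otimes G$ acts by $F\mapsto GFG$. This weight is bounded because $\theta<1$. We have $\Theta_{ij}=-\mathsf W\,\partial_i(\mathsf W^{-1}\partial_j\mathsf W)$ and $G^{-1}\partial_jG=\theta Z_jG$. With $E_j=\theta G^{1/2}Z_jG^{1/2}$, it follows that
$$\mathsf W^{-1/2}\Theta_{ij}\mathsf W^{-1/2}=(\partial_{ij}V)\,I\otimes I-E_jE_i\otimes I-I\otimes E_jE_i .$$
Apply Lemma 2 column by column to the second term and row by row to the third. The hypothesis of Fact 2 then holds with $c=\frac12$, provided that
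$$\nabla^2V-2[\mathrm{tr}(E_iE_j)]_{ij}\succeq\tfrac12I .$$
To check this, fix $h$ and put $H=Z(h)$. Since $\theta g(\theta s)\le g(s)$, Fact 4 and (2) give
$$2\,\mathrm{tr}\Big[\Big(\sum_jh_jE_j\Big)^2\Big]\le2\sum_{a,b}g(\lambda_a)g(\lambda_b)H_{ab}^2\le\partial_h^2U_Z+128s_0^2\|h\|^2\le\partial_h^2V-\tfrac12\|h\|^2 .$$
Hence
$$\min_{F_0\ \mathrm{constant}}\|F-F_0\|_\theta^2\le2\|\nabla F\|_\theta^2 .\tag{3}$$

*Step 2: proof of (i).* Let $\Lambda_\theta$ be the largest eigenvalue of $\mathbb E(G\otimes G)$, with eigenvector $H$ normalised by $\|H\|_F=1$. Put $F=G^{-1}HG^{-1}$. Since $GFG=H$, completing the square gives
$$\min_{F_0}\|F-F_0\|_\theta^2=\mathbb E\langle F,H\rangle-\Lambda_\theta^{-1}=1+\theta^2\mathbb E\langle ZH,HZ\rangle-\Lambda_\theta^{-1}\ge1-s_0^2-\Lambda_\theta^{-1}.$$
Also $\partial_jF=-\theta(Z_jHG^{-1}+G^{-1}HZ_j)$ and $\|G^{-1}\|_{\rm op}\le2$. Both $\sum_j\|Z_jH\|_\theta^2$ and $\sum_j\|HZ_j\|_\theta^2$ are at most $\Lambda_\theta s_0^2$. Thus $\|\nabla F\|_\theta\le4s_0\sqrt{\Lambda_\theta}$, and (3) yields
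$$1-s_0^2-\Lambda_\theta^{-1}\le32s_0^2\Lambda_\theta .$$
This excludes $\Lambda_\theta=2$. As $\Lambda_0=1$ and $\Lambda_\theta$ is continuous on $[0,1)$, we have $\Lambda_\theta<2$ throughout.

*Step 3: proof of (ii).* Let $F_0$ attain the minimum in (3). Since $g_ag_b\ge\frac14$, we have $\|F_0\|_F\le\|\mathbb EF\|_F+2\|F-F_0\|_\theta$. By (i) and (3),
$$\|F\|_\theta\le\|F-F_0\|_\theta+\sqrt2\|F_0\|_F\le\sqrt2\,\|\mathbb EF\|_F+(4+\sqrt2)\|\nabla F\|_\theta .\qquad\square$$

### A.4 The cost of one barrier

Define $\nu(Z)^2=\|\sum_{j,k}Z_kZ_j^2Z_k\|_{\rm op}$.

**Lemma 5.** *There is an absolute constant $C_1$ such that the following hold for every admissible list and every member $Z$ of size $r$.*

*(a) For all vectors $h_i$, weights $\beta_i\ge0$ and integers $p\ge1$,*
$$\sum_i\beta_i\mathcal J_Z(h_i)\le C_1\,r\,\big(64(\sigma(Z)^2+p\,v(Z)^2)\big)^p\,\Big\|\sum_i\beta_iZ(h_i)^2\Big\|_{\rm op}.$$

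*(b) For every $h$, $\ \mathcal J_Z(h)\le C_1\,\nu(Z)^2\,\|Z(h)\|_F^2$.*

*Proof.* Let $\Pi$ be the spectral projector of $Z(x)$ for $(\frac12,1)$. The two halves of $U_Z$ have the same expected Hessian, because $\mu$ is even. So, with $H=Z(h)$, Fact 4 and (2) give
$$\mathcal J_Z(h)\le8\,\mathbb E\sum_{a,b}g(\lambda_a)g(\lambda_b)\,\mathbf 1\{\max(\lambda_a,\lambda_b)>\tfrac12\}\,H_{ab}^2 .\tag{4}$$

(a) Since $g$ is increasing, the right side of (4) is at most $16\,\mathbb E\,\mathrm{tr}(\Pi\,g(Z)^2H^2)$. Let $n_+=\mathbb E\,\#\{a:\lambda_a>\frac14\}$. Markov's inequality, Fact 3 and Lemma 3 give
$$n_+\le16^p\,\mathbb E_\gamma\mathrm{tr}Z^{2p}\le r\big(64(\sigma(Z)^2+p\,v(Z)^2)\big)^p .$$
It therefore suffices to prove that $\mathbb E\,\mathrm{tr}(\Pi\,g(Z)^2)\le15n_+$.

Choose a smooth $\zeta:\mathbb R\to[0,1]$ with $|\zeta'|\le5$ that vanishes on $(-\infty,\frac14]$ and equals one on $[\frac12,\infty)$. Fix $\theta<1$, and put
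$$F=\zeta(Z),\qquad T=\|F\|_\theta^2=\mathbb E\sum_ag_a^2\zeta(\lambda_a)^2<\infty .$$
We have $\|\mathbb EF\|_F^2\le n_+$. The difference $\zeta[\lambda_a,\lambda_b]$ vanishes unless the larger eigenvalue exceeds $\frac14$, so
$$g_ag_b\,\zeta[\lambda_a,\lambda_b]^2\le25\big(g_a^2\mathbf 1\{\lambda_a>\tfrac14\}+g_b^2\mathbf 1\{\lambda_b>\tfrac14\}\big).$$
For each $a$ we have $\sum_{j,b}(Z_j)_{ab}^2\le s_0^2$, and $g_a\le2$ whenever $\lambda_a\le\frac12$. By Fact 4,
$$\|\nabla F\|_\theta^2\le50s_0^2\,\mathbb E\sum_{\lambda_a>1/4}g_a^2\le50s_0^2(T+4n_+).$$
Squaring Lemma 4(ii) gives $T\le8n_++0.36(T+4n_+)$, and hence $T\le15n_+$. Let $\theta\uparrow1$ and apply Fatou's lemma.

(b) The right side of (4) is also at most $16\|\Pi H\|_\theta^2$ evaluated at $\theta=1$. Fix $\theta<1$, and let $b<\infty$ be the supremum of $\|\Pi H'\|_\theta$ over constant $H'\in\mathbb R^{r\times r}$ with $\|H'\|_F=1$. By Fatou's lemma it suffices to show that $b\le410\,\nu(Z)$.

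Take such an $H'$, and put $\Sigma=\mathbb EZ^2$ and $F=(Z^2-\Sigma)H'$. The function $F$ and its first derivatives have mean zero. Its second derivatives are the constants $(Z_jZ_k+Z_kZ_j)H'$. Applying Lemma 4(ii) to $F$ and to each $\partial_jF$, and then Lemma 4(i), we get
$$\|F\|_\theta\le36\sqrt2\,\Big(\sum_{j,k}\|(Z_jZ_k+Z_kZ_j)H'\|_F^2\Big)^{1/2}\le102\,\nu(Z).$$
On the range of $\Pi$ the eigenvalues of $Z^2$ exceed $\frac14$. Since $\|\Sigma H'\|_F\le s_0^2$,
$$\|\Pi H'\|_\theta\le4\|\Pi Z^2H'\|_\theta\le4\|\Pi\Sigma H'\|_\theta+4\|F\|_\theta\le4s_0^2\,b+408\,\nu(Z).$$
Take the supremum over $H'$ and rearrange. $\square$

### A.5 Enforcing a spectral constraint at exponentially small cost

**Lemma 6.** *There is an absolute constant $C_2$ with the following property. Let $X$ be a pencil with $v(X)\le1$, let $\ell\ge0$, and put $R=C_2(\sigma(X)+1+\sqrt\ell)$. Given vectors $h_i$ and weights $\beta_i\ge0$, let $D_0\succ0$ satisfy $D_0\succeq\sum_i\beta_iX(h_i)^2$. Then there is a finite list $\mathcal Z_X$ of small pencils such that:*

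*(i) if $\|Z(x)\|_{\rm op}<1$ for all $Z\in\mathcal Z_X$, then $\|X(x)\|_{\rm op}<5R$;*

*(ii) in every admissible list containing $\mathcal Z_X$,*
$$\sum_{Z\in\mathcal Z_X}\sum_i\beta_i\mathcal J_Z(h_i)\le e^{-\ell}\,\mathrm{tr}D_0 .$$

*Proof.* Take $C_2=\max\{600,\sqrt{5C_1}\}$. Put $\bar\sigma=\sigma(X)+1$ and $\delta=e^{-\ell-2}<\frac14$.

*Step 1: scales.* The map $\Phi(Y)=\bar\sigma^{-2}\sum_jX_jYX_j$ preserves the semidefinite order and satisfies $\Phi(I)\preceq I$. It does not increase the trace of a positive semidefinite matrix. Hence $D=\sum_{k\ge0}2^{-k}\Phi^k(D_0)$ satisfies
$$D\succeq D_0,\qquad \mathrm{tr}D\le2\,\mathrm{tr}D_0,\qquad \Phi(D)\preceq2D .$$
For $k\in\mathbb Z$, let $P_k$ be the spectral projector of $D$ for $(\delta^{k+1},\delta^k]$. Finitely many of these are nonzero, and they sum to $I$. Put
$$Q_k=P_k+P_{k+1},\qquad X^{(l)}=\sum_kP_kXP_{k+l},\qquad Y=\sum_{l\ge2}X^{(l)} .$$
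Then
$$X=X^{(-1)}+X^{(0)}+X^{(1)}+Y+Y^\top .\tag{5}$$
The list $\mathcal Z_X$ consists of the pencils $Z^{[k]}=Q_kXQ_k/R$, each restricted to the range of $Q_k\ne0$, together with
$$\widehat Z=\frac1R\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
For $|l|\le1$,
$$\|X^{(l)}(x)\|_{\rm op}=\max_k\|P_kX(x)P_{k+l}\|_{\rm op}\le\max_k\|Q_kX(x)Q_k\|_{\rm op}.$$
So (5) proves (i).

*Step 2: adjacent scales.* For symmetric $H$ we have $(Q_kHQ_k)^2\preceq Q_kH^2Q_k$. Thus $\sigma(Z^{[k]})\le\bar\sigma/R$ and $v(Z^{[k]})\le1/R$, so $Z^{[k]}$ is small. The same inequality gives
$$\Big\|\sum_i\beta_iZ^{[k]}(h_i)^2\Big\|_{\rm op}\le\frac{\|Q_kDQ_k\|_{\rm op}}{R^2}\le\frac{\delta^k}{R^2}.$$
Moreover,
$$\sum_k\delta^k\,\mathrm{rank}\,Q_k\le\delta^{-2}\sum_k\mathrm{tr}(Q_kD)\le4\delta^{-2}\,\mathrm{tr}D_0 .$$
Take $p=\lceil3\ell+6\rceil$. Then $64(\bar\sigma^2+p)/R^2\le512/C_2^2\le1/e$ and $e^{-p}\le\delta^3$. Lemma 5(a) now yields
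$$\sum_k\sum_i\beta_i\mathcal J_{Z^{[k]}}(h_i)\le4C_1\,\delta\,\mathrm{tr}D_0/R^2 .\tag{6}$$

*Step 3: distant scales.* For a linear matrix-valued map $T(x)=\sum_jx_jT_j$, let $\mathrm{col}(T)=\|\sum_jT_j^\top T_j\|_{\rm op}^{1/2}$. This is the operator norm of the stacked matrices $T_j$, so it obeys the triangle inequality. We have
$$\mathrm{col}(X^{(l)})^2=\bar\sigma^2\max_k\|P_{k+l}\Phi(P_k)P_{k+l}\|_{\rm op}\le\bar\sigma^2\min\{1,2\delta^{l-1}\},$$
because $\Phi(P_k)\preceq I$ and $\Phi(P_k)\preceq\delta^{-k-1}\Phi(D)\preceq2\delta^{-k-1}D$. Summing over $l\ge2$, and then solving (5) for $Y^\top$, gives
$$\mathrm{col}(Y)\le3\bar\sigma\sqrt\delta,\qquad \mathrm{col}(Y^\top)\le4\bar\sigma+\mathrm{col}(Y)\le6\bar\sigma .$$

The matrices $Y$ and $Y^\top$ occupy disjoint blocks of $X$, so $\|\widehat Z(h)\|_F\le\|X(h)\|_F/R$. Also
$$\sum_j\widehat Z_j^2\preceq R^{-2}\,\mathrm{diag}\big(\mathrm{col}(Y^\top)^2I,\ \mathrm{col}(Y)^2I\big).$$
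Hence $\widehat Z$ is small. Conjugation by $\widehat Z_k$ exchanges the two diagonal blocks, so
$$\sum_{j,k}\widehat Z_k\widehat Z_j^2\widehat Z_k\preceq R^{-4}\,\mathrm{diag}\Big(\mathrm{col}(Y)^2\sum_kY_kY_k^\top,\ \ \mathrm{col}(Y^\top)^2\sum_kY_k^\top Y_k\Big).$$
It follows that $\nu(\widehat Z)\le\mathrm{col}(Y)\,\mathrm{col}(Y^\top)/R^2\le\sqrt\delta$. By Lemma 5(b),
$$\sum_i\beta_i\mathcal J_{\widehat Z}(h_i)\le C_1\,\delta\,\mathrm{tr}D_0/R^2 .$$
Adding (6) and using $R^2\ge5C_1$ proves (ii). $\square$

### A.6 Proof of Theorem 3

There are finitely many signings, so it suffices to treat finite families of pencils. Add the pencil $x\mapsto\mathrm{diag}(x)$ with $\ell=0$. The sum in the hypothesis is now at most $2$. With $R_\alpha=C_2(\sigma(X_\alpha)+1+\sqrt{\ell_\alpha})$, the set
$$K=\{x:\|X_\alpha(x)\|_{\rm op}<5R_\alpha\text{ for all }\alpha\}$$
is nonempty, bounded, open, convex and symmetric.

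*Step 1: a density for each weighting.* Fix a probability vector $\beta\in\mathbb R^n$. Put $D_{0,\alpha}=\sum_i\beta_iX_\alpha(h_i)^2+\epsilon_0I$, where $\epsilon_0>0$ is small enough that $\sum_\alpha e^{-\ell_\alpha}\mathrm{tr}D_{0,\alpha}\le3$. Concatenate the lists that Lemma 6 provides for the $X_\alpha$. The resulting domain $\Omega$ lies in $K$, so the list is admissible.

Let $f_\beta$ be the density of its measure $\mu$, extended by zero, and let $J_\beta=\mathbb E\nabla^2V\succeq I$. This matrix is finite by Lemma 5(b). By Lemma 6(ii),
$$\sum_i\beta_i\,h_i^\top J_\beta h_i\le1+3=4 .\tag{7}$$

*Step 2: directional variation.* Restrict $V$ to a chord of $\Omega$ parallel to $h$. The restriction is smooth and convex, and it tends to infinity at both ends. For points $a<b$ near the two ends we have $V'(a)<0<V'(b)$, so
$$\int_a^b(V'^2-V'')e^{-V}=\big[-V'e^{-V}\big]_a^b\le0 .$$
Monotone convergence and Fubini's theorem give $\mathbb E(\partial_hV)^2\le h^\top J_\beta h$. On each line, $f_\beta$ is continuous, unimodal and smooth inside its support, and therefore absolutely continuous. Thus $f_\beta\in W^{1,1}(\mathbb R^N)$ and
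$$\int|\partial_hf_\beta|=\mathbb E|\partial_hV|\le(h^\top J_\beta h)^{1/2}.$$

*Step 3: one density for all inputs.* As $\beta$ varies, the convex hull of the vectors $(h_i^\top J_\beta h_i)_{i\le n}$ meets $(-\infty,5)^n$. Otherwise separation would give a probability vector $\beta'$ with $\sum_i\beta_i'h_i^\top J_\beta h_i\ge5$ for every $\beta$, contradicting (7) at $\beta=\beta'$.

So some finite convex combination $J$ of the $J_\beta$ satisfies $h_i^\top Jh_i<5$ for all $i$. Let $f$ be the same combination of the $f_\beta$. It vanishes outside $K$, and $\int|\partial_hf|\le(h^\top Jh)^{1/2}$ by concavity of the square root. Since $5/49<1/9$, Fact 1 applies to the vectors $h_i/7$ and gives $\sum_i\xi_ih_i\in7K$. This is the theorem with $C=35C_2$. $\square$

### A.7 Proof of Lemma 1

*Step 1: the Gaussian kernel.* Write $d=d_k$ and $a=\max\{1,\sqrt\rho\}$. Put $p_i=ak_i$ and $y=q/a$, so that $y$ ranges over the ball $\mathcal B$ of radius $\rho/a=ta$. Let $\varphi$ be a feature map into a Hilbert space with $\langle\varphi(y),\varphi(p)\rangle=e^{-\|y-p\|^2/2}$. It satisfies $\|\varphi(y)\|=1$ and $\|\varphi(y)-\varphi(y')\|\le\|y-y'\|$. With $c_i=e^{(\|p_i\|^2-a^2)/2}\le1$,
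$$e^{q^\top k_i}=e^{(\|y\|^2+a^2)/2}\,c_i\langle\varphi(y),\varphi(p_i)\rangle,\qquad e^{(\|y\|^2+a^2)/2}\le e^{\rho+1}.\tag{8}$$

*Step 2: test vectors.* For $j\ge0$, let $\mathcal N_j\ni0$ be a maximal subset of $\mathcal B$ with pairwise distances greater than $t2^{-j}$. For $j\ge1$, give each $y\in\mathcal N_j$ a parent $y^-\in\mathcal N_{j-1}$ within distance $t2^{1-j}$. Define vectors of norm at most one by
$$\tau_{0,y}=\varphi(y),\qquad \tau_{j,y}=\frac{\varphi(y)-\varphi(y^-)}{t2^{1-j}}\quad(j\ge1).$$
We claim that, for every $p\in\mathbb R^d$,
$$\sum_{y\in\mathcal N_j}\langle\tau_{j,y},\varphi(p)\rangle^2\le\big(C2^j\min\{a,d\}\big)^d .\tag{9}$$
Comparing volumes gives $|\mathcal N_j|\le(3\cdot2^ja)^d$, which proves (9) when $a\le d$. If $a>d$, then $t=1$. The Gaussian kernel and its gradient are bounded by $Ce^{-\|y-p\|}$, so the mean value theorem gives $|\langle\tau_{j,y},\varphi(p)\rangle|\le Ce^{-\|y-p\|}$. At most $(3\cdot2^jr)^d$ points of $\mathcal N_j$ lie within distance $r\ge1$ of $p$. The sum is therefore at most $C\sum_{r=1}^\infty(3\cdot2^jr)^de^{-r}\le(C2^jd)^d$, as claimed.

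Set $\ell_j=C_3\,d\,\big(j+\log(2+\min\{\rho,d\})\big)$, with one exception: if $\rho\le1$, then $\mathcal N_0=\{0\}$ and we set $\ell_0=1$. For a large absolute constant $C_3$, (9) gives
$$e^{-\ell_j}\sum_{y\in\mathcal N_j}\langle\tau_{j,y},\varphi(p)\rangle^2\le2^{-j-1}\qquad\text{for all }j\text{ and }p.\tag{10}$$

*Step 3: balancing.* Write $M_i=X(z_i)$ with $\|z_i\|\le1$. To include the denominator, use the pencil $\widetilde X(z,s)=\mathrm{diag}(X(z),s)$ on $\mathbb R^{N+1}$. It has $v(\widetilde X)\le1$ and $\sigma(\widetilde X)\le\sigma(X)+1$. On the finite-dimensional space $\mathrm{span}\{\varphi(p_i):i\in P\}\otimes\mathbb R^{N+1}$ define
$$h_i=\frac{c_i}{\sqrt2}\,\varphi(p_i)\otimes(z_i,1),\qquad X_{j,y}(f\otimes w)=\langle\tau_{j,y},f\rangle\,\widetilde X(w).$$
Then $\|h_i\|\le1$, $v(X_{j,y})\le1$ and $\sigma(X_{j,y})\le\sigma(\widetilde X)$. Also $\|X_{j,y}(h_i)\|_F\le|\langle\tau_{j,y},\varphi(p_i)\rangle|$. By (10), Theorem 3 applies. It gives signs for which the linear map
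$$\mathcal L(\tau)=\sum_{i\in P}\xi_ic_i\langle\tau,\varphi(p_i)\rangle\,\mathrm{diag}(M_i,1)$$
satisfies $\|\mathcal L(\tau_{j,y})\|_{\rm op}\le C(\sigma(X)+1+\sqrt{\ell_j})$ for all $j$ and all $y\in\mathcal N_j$.

*Step 4: chaining.* Let $y\in\mathcal N_k$, and let $y=y_k,\dots,y_0$ be its chain of parents. Then $\varphi(y)=\tau_{0,y_0}+\sum_{j=1}^kt2^{1-j}\tau_{j,y_j}$, so
$$\|\mathcal L(\varphi(y))\|_{\rm op}\le C\Big(\sigma(X)+1+\sqrt{\ell_0}+t\sum_{j\ge1}2^{-j}\sqrt{\ell_j}\Big)\le C(\sigma(X)+1+\kappa).$$
The union of the nets is dense in $\mathcal B$, so by continuity the bound holds on all of $\mathcal B$. By (8), the two diagonal blocks give the two assertions of the lemma. $\square$

### A.8 Lower bound: proof of Theorem 2

(a) Write $\sigma=\sigma(X)$ and $L=e^\rho$. Choose a unit vector $u$ with $\sum_j\|X_ju\|^2=\sigma^2$. The map $z\mapsto X(z)u$ has Hilbert–Schmidt norm $\sigma$ and rank $r\le m$. Its right singular vectors $z_1,\dots,z_r$ give orthogonal vectors $w_b=X(z_b)u$ with $\sum_b\|w_b\|^2=\sigma^2$.

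Let $n=\lfloor L\sigma/(2\varepsilon)\rfloor\ge19mL$. The cache consists of the $r$ pairs $(e_1,X(z_b))$, $r$ copies of $(-e_1,0)$, and $n-2r$ copies of $(0,0)$. Its keys are centred. At $q=\rho e_1$ we have $n\le B\le n+rL\le1.1n$.

Suppose $S$ is nonempty and $|S|\le n/4$. Then $B_S\le rL+n/4\le B/2$. The coefficient of $w_b$ in $(\mathrm{Attn}_S(q)-\mathrm{Attn}(q))u$ is $-L/B$ if the $b$th pair is dropped. It is $L/B_S-L/B\ge L/B$ if that pair is kept. By orthogonality, the error is at least $L\sigma/(1.1n)>\varepsilon$. So every $\varepsilon$-coreset has more than $n/4\ge L\sigma/(9\varepsilon)$ pairs.

(b) Let $d$ be the largest even integer below $d_k$, so that $d\ge\max\{2,d_k/2\}$. Fix orthonormal $e_0,\dots,e_d\in\mathbb R^{d_k}$ and $M\in\mathcal E(X)$ with $\|M\|_{\rm op}=\sigma_*(X)$. Put
$$\alpha=t/\rho,\quad L=e^{\rho-t},\quad \tau=t/\sqrt d,\quad \varepsilon'=\varepsilon/\sigma_*(X),\quad n=\lfloor\tau dL/(8\varepsilon')\rfloor\ge19dL .$$
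For $1\le b\le d$ let $k_b=\sqrt{1-\alpha}\,e_0+\sqrt\alpha\,e_b$, and let $\bar k$ be the mean of these keys. The cache consists of the $d$ pairs $(k_b,M)$, $d$ copies of $(-\bar k,0)$, and $n-2d$ copies of $(0,0)$. Its keys are centred and have norm at most one.

For $y\in\{\pm1\}^d$ with $\sum_by_b=0$, consider the query
$$q_y=\rho\Big(\sqrt{1-\alpha}\,e_0+\sqrt{\alpha/d}\sum_by_be_b\Big),\qquad\|q_y\|=\rho .$$
It gives weight $Le^{\tau y_b}$ to $k_b$, weight $1/L\le1$ to $-\bar k$, and weight $1$ to the zero key. Hence $\mathrm{Attn}(q_y)=pM$ with $p$ independent of $y$. Since $1\le\cosh\tau\le1.3$ and $n\le B(q_y)\le1.1n$,
$$0.9\,dL/n\le p\le1.3\,dL/n,\qquad \varepsilon'\le\tau p/7 .$$

Suppose $S$ is an $\varepsilon$-coreset with $|S|\le n/4$. Let $I\subseteq[d]$ index the pairs $(k_b,M)$ that it keeps, and write $\mathrm{Attn}_S(q_y)=p_yM$. Then $|p_y-p|\le\tau p/7$, so $6p/7\le p_y<1.5\,dL/n<0.08$. Moreover,
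$$\frac{p_y}{1-p_y}=\frac Lz\sum_{b\in I}e^{\tau y_b},\tag{11}$$
where $z\in(0,n/4]$ is the total weight of the other retained pairs and does not depend on $y$.

If $|I|\ge d/2$, choose $y$ with all its positive coordinates in $I$. The right side of (11) is then at least $2dL/n$, which contradicts the upper bound on $p_y$.

If $|I|<d/2$, choose $y$ positive on $I$. The logarithms of (11) at $y$ and at $-y$ then differ by exactly $2\tau$. But the derivative of $\log(s/(1-s))$ is less than $2/p$ on $[6p/7,0.08]$, and $|p_y-p_{-y}|\le2\tau p/7$. So they differ by less than $\tau$, again a contradiction.

Every $\varepsilon$-coreset therefore has more than $n/4=\Omega(e^\rho\sigma_*(X)\,t\sqrt{d_k}/\varepsilon)$ pairs. $\square$
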